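# THE ALMOST SURE RATE OF AN L-STATISTIC WITH AN ARBITRARY NONNEGATIVE WEIGHT MEASURE

Claude

*Autonomous unpublished manuscript*

Let $T_n=\int F_n^{-1}\,d\nu$, where $F_n$ is the empirical df of a random sample from an arbitrary df and $\nu$ is an arbitrary finite nonnegative measure on $(0,1)$. For every doubling sequence $a_n$, an explicit series determines $\limsup|T_n-\operatorname{med}T_n|/a_n$ up to a factor depending only on the doubling constant. This gives necessary and sufficient conditions for the bounded law of the iterated logarithm and for strong laws at all such rates, with no smoothness or moment assumptions. The exact limit set is obtained for a.e. continuous scores under a tail form of the criterion. Asymptotic normality is shown not to imply the law of the iterated logarithm. Under power bounds on the tails the worst possible loss is a factor $(\log\log\log n)^{1/2}$.

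## 1. Introduction

Wellner [20] proved a law of the iterated logarithm for linear combinations of order statistics under hypotheses like those of Shorack's central limit theorem [18]. The scores are almost everywhere continuous, and the scores and quantile function obey power bounds with a margin in the exponents. The examples in [20] show that these hypotheses are not necessary. The purpose of this paper is to find a condition which is both necessary and sufficient, for arbitrary nonnegative weight measures and general rates (Theorem 3).

In this generality the statistic need have no linear approximation. We regard it instead as the measure of the set of points of the unit square lying on one side of the graph of the empirical df. The proof rests on (1) bounds for the probability that this graph crosses points on many scales at once, given in Section 2, and (2) a comparison between different sample sizes, carried out in Section 3.

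Let $\xi_1,\xi_2,\dots$ be i.i.d. uniform $(0,1)$ rv's, with empirical df $\Gamma_n$ and order statistics $\xi_{n1}\le\dots\le\xi_{nn}$. Let $g=F^{-1}$ be the left continuous inverse of any df $F$, and let $\nu$ be any finite nonnegative measure on $(0,1)$. Put

$$T_n=\sum_{i=1}^n\nu\big(\tfrac{i-1}n,\tfrac in\big]\,g(\xi_{ni})=\int g(\Gamma_n^{-1})\,d\nu .\tag{1}$$

Define $\mu$ by $\mu[a,b)=g(b)-g(a)$, and let $M=\nu\times\mu$, a measure on points $z=(s,t)$. Set

$$\kappa(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}.$$

Let $\rho(s,t)=s\vee t$ if $t\le\frac12$, and $\rho(s,t)=(1-s)\vee(1-t)$ if $t>\frac12$. For $k\ge0$ let

$$R_k=\{2^{-k-1}<\rho\le2^{-k}\},\qquad \varphi_k(x)=M\{z\in R_k:\kappa(z)\le x\}.$$

For $j\ge2$ define

$$D_j(u)=\sup\Big\{\sum_{k<j}(y_k\wedge1)^{1/2}\varphi_k\big(2^{-j}(y_k\vee1)\big):\ y_k\ge0,\ \sum_{k<j}y_k\le u\Big\},\tag{2}$$

and $I_j(x)=\sup\{u\ge0:D_j(u)\le x\}$. Roughly, $D_j(u)$ is the deviation of $T_{2^j}$ obtainable at probability $e^{-u}$ by spending $y_k$ on the $k$th scale. The effect of a single extreme observation is measured separately. With $\tau=2^{-j}$,

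$$\pi_j(x)=2^jP\big(\nu(0,\tau]\,\mu[\xi_1,\tau]>x\big)+2^jP\big(\nu[1-\tau,1)\,\mu[1-\tau,\xi_1]>x\big).$$

A positive sequence $a_n$ is *doubling* if $a_m\le Aa_n$ whenever $\frac12\le m/n\le2$. Write $\alpha_j=a_{2^j}$ and

$$\Lambda=\inf\Big\{c>0:\ \sum_j\big[e^{-I_j(c\alpha_j)}+\pi_j(c\alpha_j)\big]<\infty\Big\}\in[0,\infty].\tag{3}$$

Theorem 3 says that $\limsup|T_n-\operatorname{med}T_n|/a_n$ lies a.s. between $\Lambda/C$ and $C\Lambda$, with $C$ depending only on $A$.

REMARK 1. The upper bound extends to signed $\nu$, and to $g$ of locally bounded variation, on computing $\Lambda$ from $|\nu|\times|\mu|$. The lower bound uses positivity. General triangular arrays of weights, and functions $g$ varying with $n$, are allowed in [20] but are not treated here.

Earlier log-log laws for $T_n$ proceed by linearization; see Ghosh [5], Wellner [20] and Boos [1]. When $\nu$ has a Lipschitz density, sharp conditions were found by Li, Rao and Tomkins [11]. Li, Liu and Rosalsky [10] extended that work to infinite variance by means of the theorem of Einmahl and Li [4] for sums. Mason and Shorack [13] characterized asymptotic normality for regularly varying scores. For the strong law, van Zwet [23] gave sufficient conditions, and Mason [12] and Norvaiša [16] obtained necessary conditions as well for certain classes of statistics. Zähle [22] gave sufficient conditions for Marcinkiewicz–Zygmund rates. Criterion (3) decides the question for each individual pair $(\nu,F)$. Theorem 6 shows that it cannot be reduced to conditions on the asymptotic variance and the extreme observations.

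## 2. Crossing inequalities for the empirical df

In this section and the next we treat the left half of the square. Thus $M$ is any measure on $(0,1)\times(0,\frac12]$ which is finite on $(0,1)\times[\delta,\frac12]$ for each $\delta>0$. The sets $R_k$ and the quantities $\varphi_k,D_j,I_j,\Lambda$ refer to this half, with

$$H_j(t)=M\big((0,2^{-j}]\times[t,2^{-j}]\big),\qquad\pi_j(x)=2^jP(H_j(\xi_1)>x).$$

Note that $H_j(2^{-j}v)\le x$ if $v>\pi_j(x)$, and $H_j(2^{-j}v)>x$ if $v<\pi_j(x)$. Put

$$L_n(Z)=M\{(s,t)\in Z:\Gamma_n(t)\ge s\},$$

and write $L_n$ when $Z$ is the whole half square. Everything below holds, with the same proofs, if $\Gamma_n(t)\ge s$ is replaced by $\Gamma_n(t)>s$. Unspecified constants $c,C$ are positive and depend at most on $A$.

We use the elementary inequalities

$$\frac{(s-t)^2}{2(s\vee t)}\le\kappa\le\frac{(s-t)^2}{t(1-t)},\qquad s\log\frac st-s\le\kappa\le s\log\frac st\quad(s>t).$$

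For $z\in R_k$ they give

$$|s-t|\le(2^{1-k}\kappa)^{1/2},\qquad s\wedge t>2^{-k-2}\ \text{ if }\ \kappa\le2^{-k-5},\tag{4}$$

and also $t\ge2^{-k-1}\exp(-1-2^{k+1}\kappa)$. Hence $D_j(u)<\infty$, and

$$\sum_{j-q\le k<j}\varphi_k(2^{-j}u)\le H_{j-q}(2^{-j}e^{-1-u}),\qquad 0\le q\le j-2.\tag{5}$$

Say that $(s,t)$ is *crossed at time $n$* if $s$ lies between $t$ and $\Gamma_n(t)$, endpoints included. Since $\Gamma_n(t)$ is a reverse martingale in $n$, Doob's inequality gives Chernoff's bound in the form

$$P(z\text{ is crossed at some time }n\ge N)\le e^{-N\kappa(z)}.\tag{6}$$

The first lemma shows that a constant factor in the exponent of (3) is harmless.

**LEMMA 1.** *Let $K=2^m$. If $u\ge1$ and $\sum_{k<j}y_k\le Ku$, then*

$$\sum_{k<j}(y_k\wedge1)^{1/2}\varphi_k\big(2^{-j-m}(y_k\vee1)\big)\le2KD_j(u).\tag{7}$$

*If $\sum_j[\exp(-KI_j(\gamma\alpha_j))+\pi_j(\gamma\alpha_j)]<\infty$, then $\Lambda\le3KA^m\gamma$.*

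PROOF. Put $y_k'=y_k$ if $y_k\le1$, and $y'_k=1\vee(y_k/K)$ otherwise. The $k$th term of (7) is at most the $k$th term of (2) evaluated at $y'_k$. Also $y_k'\le u$ and $\sum y_k'\le Ku$. Divide the indices greedily into groups on which $\sum y'_k\le u$. Two consecutive groups have total exceeding $u$, so there are at most $2K$ groups. This proves (7).

By (5) and (7),

$$D_{j+m}(Ku)\le2KD_j(u)+H_j(2^{-j}e^{-1-Ku}/K).$$

The right side is at most $3Kx$ if $1\le u<I_j(x)$ and $e^{-Ku}>eK\pi_j(x)$. Therefore

$$e^{-I_{j+m}(3Kx)}\le e^{-KI_j(x)}+eK\pi_j(x)$$

whenever the right side is less than $e^{-K}$. Take $x=\gamma\alpha_j$. ☐

For a fixed finite sample, let $\mathscr G_k$ be the $\sigma$-field generated by the indicators $1\{\xi_i\le t\}$ with $2^{-k-2}\le t\le2^{-k}$. The next lemma is a Bernstein inequality of the kind known for Markov chains with a spectral gap (cf. Lezaud [9]).

**LEMMA 2.** *Let $f_k$ be finitely many rv's with $f_k$ $\mathscr G_k$-measurable, $|f_k|\le b$ and $\sum\operatorname{Var}f_k\le v$. Put $S=\sum(f_k-Ef_k)$. Then $Ee^{\lambda S}\le\exp(C\lambda^2v)$ for $|\lambda|\le c/b$. Consequently $ES^2\le Cv$, $ES^4\le C(v+b^2)^2$, and*

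$$P\big(|S|>C((vx)^{1/2}+bx)\big)\le2e^{-x},\qquad x>0.$$

PROOF. By Hölder's inequality we may keep one residue class of $k$ modulo 3, which we renumber consecutively. The process $t\mapsto(1\{\xi_i\le t\})_i$ is Markov, so the retained $\sigma$-fields form a Markov chain. For $t'\le t/2$ the correlation of $1\{\xi_1\le t'\}$ and $1\{\xi_1\le t\}$ is at most $2^{-1/2}$. The maximal correlation between two vectors formed from independent pairs is the largest maximal correlation of a single pair (Witsenhausen [21]). So consecutive $\sigma$-fields have maximal correlation at most $2^{-1/2}$.

After centering and scaling we may assume that $\lambda=1$, $Ef_k=0$ and $|f_k|\le\frac1{10}$. Put $s_k^2=Ef_k^2$. Let $p_k$ and $q_k$ be the mean and standard deviation of $h_k=E(\exp\sum_{i\ge k}f_i\mid\mathscr G_k)$. Then $h_k=e^{f_k}(p_{k+1}+Z)$, where $EZ=0$ and $EZ^2\le q_{k+1}^2/2$. Hence

$$p_k\le(1+s_k^2)p_{k+1}+2s_kq_{k+1},\qquad q_k\le2s_kp_{k+1}+\tfrac45q_{k+1}.$$

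Since $4spq\le20s^2p^2+q^2/5$, the symmetric matrix of this recursion has norm at most $1+21s_k^2$. Starting from $(p,q)=(1,0)$ we obtain $Ee^S\le\exp(21\sum s_k^2)$. ☐

**LEMMA 3.** *Let $N$ be a power of 2 and $u\ge1$. For $2^k<N$, let $U_k$ be the supremum of $N\kappa(z)$ over the points $z\in R_k$ crossed at some time $n\in[N,2N)$, with $\sup\emptyset=0$. Then $U_k\le V_k+W_k$ for nonnegative rv's satisfying*

$$P\Big(\sum_kW_k>Cu\Big)\le Ce^{-u},\qquad E\exp\Big(c\sum_{k\in Q}V_k\Big)\le C^{|Q|}\quad\text{for every set }Q.$$

PROOF. First consider crossed points with $t\le2^{-8}s$. Write $\eta_i=\xi_{2N,i}$. Let $i^*$ be the largest $i$ with $\eta_i\le i/(64N)$, or $0$ if there is none, and put

$$W=\sum_{i\le i^*}\log\frac{4i^*}{N\eta_i}.$$

All its terms are positive. If such a point of $R_k$ is crossed and $i_k=N2^{-k-1}$, then $\eta_{i_k}\le t$. Thus $i_k\le i^*$ and

$$N\kappa\le2i_k\log\frac{2i_k}{N\eta_{i_k}}\le4\sum_{i_k/2<i\le i_k}\log\frac{4i^*}{N\eta_i}.$$

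These bounds sum over $k$ to at most $4W$. Moreover

$$Ee^{W/4}\le1+\sum_{m\ge1}\binom{2N}m\Big(\int_0^{m/(64N)}\Big(\frac{4m}{Nx}\Big)^{1/4}dx\Big)^m\le\sum_{m\ge0}(e/6)^m<2,$$

so $P(W>4u)\le2e^{-u}$.

The other points of $R_k$ have $t>2^{-k-9}$, and hence $\kappa\le2^{k+10}(s-t)^2\le2^{10-k}$. The indices with $N2^{-k-8}<u$ therefore contribute at most $Cu$ in all.

For the remaining indices let $N_i=2N\Gamma_{2N}(2^{-i})$. Outside an event of probability $Ce^{-u}$, we have $N_i\le16N2^{-i}$ for all $i$ with $N2^{-i}\ge u$. Define

$$\zeta_i=(N_i\vee1)^{-1/2}\max_{n\le2N}\ \sup_{2^{-i-1}\le t\le2^{-i}}n\,|\Gamma_n(t)-2^it\,\Gamma_n(2^{-i})|.$$

Let $\mathscr F_i=\sigma(\xi_m\vee2^{-i}:m\le2N)$, so that $\zeta_i$ is $\mathscr F_{i+1}$-measurable. Given $\mathscr F_i$, the observations in $(0,2^{-i}]$ are i.i.d. uniform there. The inequality $P(n^{1/2}\sup_t|\Gamma_n(t)-t|>x)\le2e^{-2x^2}$ of [14] and Doob's $L^{3/2}$ inequality give $E(e^{\zeta_i^2}\mid\mathscr F_i)\le C$. Successive conditioning and Jensen's inequality then yield

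$$E\exp\Big(\sum\omega_i\zeta_i^2\Big)\le C^{\sum\omega_i},\qquad0\le\omega_i\le1.\tag{8}$$

Induction on $l$ shows that, for $2^{-l-1}\le t\le2^{-l}$ and $n\le2N$,

$$n|\Gamma_n(t)-t|\le2\sum_{i\le l}2^{i-l}N_i^{1/2}\zeta_i.$$

A crossed point has $|s-t|\le|\Gamma_n(t)-t|$, and here $k\le l\le k+8$. Off the exceptional event, Cauchy–Schwarz gives

$$N\kappa\le V_k\equiv C\sum_{i\le k+8}2^{(i-k)/2}\zeta_i^2.$$

By (8) these $V_k$ have the required exponential moments. Take $W_k=(U_k-V_k)^+$. ☐

**LEMMA 4.** *Let $n=2^j$, $k<j$, $y\ge1$ and $Z=\{z\in R_k:n\kappa\le y\}$. Each of the events $\{\Gamma_n(t)>s\text{ on }Z\}$ and $\{\Gamma_n(t)<s\text{ on }Z\}$ has probability at least $e^{-Cy}$.*

PROOF. Put $\lambda=n2^{-k}$ and $\tau=2^{-k}\wedge\frac12$, and let $\varepsilon$ be a small absolute constant.

Suppose $y\le\varepsilon\lambda$. By (4), on $Z$ we have $\tau/4<t\le\tau$ and $n|s-t|\le(2y\lambda)^{1/2}$. Let $S=n\Gamma_n(\tau)$. By Stirling's formula, for either sign the event

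$$16(y\lambda)^{1/2}\le\pm(S-n\tau)\le17(y\lambda)^{1/2}$$

has probability at least $e^{-Cy}$, and on it $S\le2\lambda$. Given $S$, we have $\sup_{t\le\tau}|n\Gamma_n(t)-St/\tau|\le S^{1/2}$ with probability at least $\frac12$. Together these events imply $\pm n(\Gamma_n(t)-s)\ge(4-2\sqrt2)(y\lambda)^{1/2}>0$ on $Z$.

Suppose $y>\varepsilon\lambda$. Then $P(\Gamma_n(\tau)=0)\ge e^{-2\lambda}\ge e^{-Cy}$, which handles the second event. On $Z$ we have $t\ge t_0=2^{-k-1}\exp(-1-2y/\lambda)$. So the first event occurs if $n\Gamma_n(t_0)=i$, where $i=n\wedge2\lambda$. This has probability at least $(nt_0/i)^i(1-t_0)^n\ge e^{-Cy}$. ☐

## 3. Almost sure upper and lower bounds

For the upper bound we divide each $R_k$ into cells according to the size of $\kappa$. A cell which is rarely crossed at time $2^j$ was easily crossed at an earlier time $2^{j-r}$. The hypothesis at that earlier time limits the number of cells of large mass, so that a union bound applies to them. Cells of small mass are handled by chaining with brackets, in the manner of Ossiander [17].

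**THEOREM 1.** *Let $a_n$ be doubling. If the series in (3) converges for $c=\gamma$, there are constants $\theta_n$ with $\limsup|L_n-\theta_n|/a_n\le C\gamma$ a.s.*

PROOF. We may take $\gamma=1$. For $j\ge j_0$ the numbers $v_j=(I_j(\alpha_j)-1)\wedge2\log j$ are at least 1. Put $u_j=\inf_{i\ge j_0}(v_i+|i-j|)$. Then

$$1\le u_j\le2\log j,\qquad|u_i-u_j|\le|i-j|,\qquad D_j(u_j)\le\alpha_j,\qquad\sum e^{-u_j}<\infty .$$

Fix a large $j$, write $u=u_j$, and scale so that $\alpha_j=1$. Let $N=K2^j$, where $K$ is a power of 2 to be chosen, depending only on $A$. By the Borel–Cantelli lemma it suffices to find $\theta_n$ with

$$P\Big(\max_{N\le n<2N}|L_n-\theta_n|>C\Big)\le C\big(e^{-u}+\pi_j(1)\big).\tag{9}$$

In this proof "crossed" means crossed at some time in $[N,2N)$. For $k<j$ define the cells

$$R_{k0}=R_k\cap\{N\kappa\le1\},\qquad R_{kr}=R_k\cap\{2^{r-1}<N\kappa\le2^r\}\quad(r\ge1).$$

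Let $w_{kr}=M(R_{kr})$ and $X_{kr}(n)=\int_{R_{kr}}(1\{\Gamma_n(t)\ge s\}-1\{t\ge s\})\,dM$. Up to a finite additive constant,

$$L_n=L_n\big((0,2^{-j}]^2\big)+\sum_{k,r}X_{kr}(n).$$

The first term is at most $H_j(\xi_{2N,1})$, which exceeds 1 with probability at most $2K\pi_j(1)$. By Lemma 3, the probability that a cell with $r>j/2$ contains a crossed point is at most $Ce^{-u}+Cj\exp(-c2^{j/2})\le Ce^{-u}$. So we need only consider $r\le j/2$.

*Counting the cells.* Put $h_r=4^{-r}/u$ and

$$\beta_{kr}=1\wedge\big[(w_{kr}/h_r)\vee2^{-(j-r-k-4)/8}\big].$$

We claim that

$$\sum_k\beta_{kr}^2\le C_1^{r+1}u,\tag{10}$$

with $C_1$ independent of $K$. Let $\delta_k=1\wedge(w_{kr}/h_r)$ and $Y=\sum_{k<j-r}\delta_k^2$. If $Y>u_{j-r}$, insert $y_k=\delta_k^2u_{j-r}/Y$ in the definition of $D_{j-r}(u_{j-r})$. Since $w_{kr}\le\varphi_k(2^{r-j})$, this gives

$$h_r(u_{j-r}Y)^{1/2}\le\alpha_{j-r}\le A^r.$$

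As $u/(1+r)\le u_{j-r}\le(1+r)u$, in either case $Y\le(1+r)(4A)^{2r}u$. The other contributions to the sum in (10) total at most $2r+C$. This proves the claim.

Call a cell *large* if $\beta_{kr}=1$, and *small* otherwise.

*Large cells.* Let $Y_k$ be the largest $2^r$ such that $R_{kr}$ is large and contains a crossed point, with $Y_k=0$ if there is none. If $Y_k\ge2$, then $V_k\ge Y_k/4$ or $W_k\ge Y_k/4$. By (10) and Lemma 3, the $Y_k$ which equal 1 or are at most $4W_k$ have sum at most $Cu$, outside an event of probability $Ce^{-u}$.

Now let $\mathscr S$ be a set of large cells with distinct $k$'s and $\sum_{\mathscr S}2^r\ge C_2u$. Lemma 3 gives

$$P\big(V_k\ge2^{r-2}\text{ for all }(k,r)\in\mathscr S\big)\le e^{-cC_2u}\prod_{\mathscr S}Ce^{-c2^r}.$$

By (10), the sum of these bounds over all such $\mathscr S$ is at most

$$\exp\Big(-cC_2u+Cu\sum_rC_1^{r+1}e^{-c2^r}\Big),$$

which is at most $e^{-u}$ if $C_2$ is large. Hence $\sum Y_k\le C_3u$ outside an event of probability $Ce^{-u}$, with $C_3$ independent of $K$. Choose $K\ge C_3$. By (7), the large cells then contribute in absolute value at most

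$$\sum_{k:Y_k\ge1}\varphi_k(Y_k/N)\le2KD_j(u)\le2K.$$

*Small cells.* Fix $r$ and omit it from the subscripts. A small cell has $k\le j-r-5$, so $X_k(n)$ is $\mathscr G_k$-measurable by (4). Define $l_k\ge0$ by $2^{-l_k-1}<\beta_k\le2^{-l_k}$. Then $w_k\le h\beta_k$ and $8l_k\le j-k$.

Divide $[N,2N)$ into $2^{8l}$ equal intervals, said to be of generation $l$. Let $\Delta$ be one of them, with $l\le l_k$, left endpoint $n'$ and length $\delta N$. Thus $\delta=2^{-8l}\ge2^k/N$. For $z$ in the cell put $Z_n=n(\Gamma_n(t)-s)$. The indicator $1\{\Gamma_n(t)\ge s\}$ can vary on $\Delta$ only if

$$|Z_{n'}|\le\max_{n\in\Delta}|Z_n-Z_{n'}|.$$

The two sides are independent. The right side has mean at most $2(\delta N2^{-k})^{1/2}+\delta N|s-t|$. The atoms of the binomial rv $n'\Gamma_{n'}(t)$ have mass at most $C(N2^{-k})^{-1/2}$. By (4), the indicator therefore varies with probability at most

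$$C\big((2^k/N)^{1/2}+\delta^{1/2}+2^{r/2}\delta\big)\le C2^{r/2}\delta^{1/2}.$$

By (6) this probability is also at most $\exp(1-2^{r-1})$. Taking the geometric mean bounds it by $p_r4^{-l}$, where $p_r=C2^{r/4}\exp(-2^{r-2})$. Note that $p_rC_1^{r+1}\le C$.

Let $O_k(\Delta)$ be the measure of the set of points of the cell whose indicator varies on $\Delta$. It is $\mathscr G_k$-measurable, and

$$O_k\le h\beta_k,\qquad EO_k\le h\beta_kp_r4^{-l},\qquad EO_k^2\le h^2\beta_k^2p_r4^{-l}.$$

Similarly $EX_k(N)^2\le h^2\beta_k^2p_r$.

Let $\Delta_l$ be the interval of generation $l$ containing $n$, and $n_l$ its left endpoint. Telescope $X_k(n)$ along $n_0=N,n_1,\dots,n_{l_k}$. With a bar denoting centering at the mean,

$$\begin{aligned}\Big|\sum_k\bar X_k(n)\Big|\le{}&\Big|\sum_k\bar X_k(N)\Big|+\sum_{l\ge1}\Big|\sum_{k:l_k\ge l}\big(\bar X_k(n_l)-\bar X_k(n_{l-1})\big)\Big|\\&+\sum_{l\ge0}\Big|\sum_{k:l_k=l}\bar O_k(\Delta_l)\Big|+2\sum_kEO_k(\Delta_{l_k}).\end{aligned}$$

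The last sum is at most $Chp_r\sum\beta_k^2\le C4^{-r}$.

As $n$ varies, at most $2\cdot2^{8l}$ centered sums of generation $l$ appear. Since $|X_k(n_l)-X_k(n_{l-1})|\le O_k(\Delta_{l-1})$, Lemma 2 applies to each of them with $b=h2^{-l}$ and, by (10), $v=Ch^2u4^{-l}$. Take $x=u+r+8l$. Outside an event of probability

$$C\sum_{r,l}2^{8l}e^{-u-r-8l}\le Ce^{-u},$$

every such sum is at most $C4^{-r}2^{-l}(1+r+l)$ in absolute value. These bounds are summable over $r$ and $l$, and (9) follows. ☐

The lower bound uses Harris's inequality [7]: bounded nonincreasing functions of independent rv's have nonnegative covariance. The grouping of coefficients is borrowed from Montgomery-Smith's treatment of Rademacher sums [15]. Expressions resembling (2) occur for independent summands in Gluskin and Kwapień [6].

**THEOREM 2.** *Let $S_n=L_n+L_n'$, where $L_n'$ is a symmetric function of $\xi_1,\dots,\xi_n$, nonincreasing in each variable. Let $\theta_n$ be any constants, and put $P_j(x)=P(|S_{2^j}-\theta_{2^j}|\ge x)$. Then for $u\ge1$ and $x>0$,*

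$$P_j(cD_j(u))\ge e^{-Cu},\qquad P_{j-1}(x/2)\ge\pi_j(x)/8.\tag{11}$$

*If $a_n$ is doubling, then $\limsup|S_n-\theta_n|/a_n\ge\Lambda/C$ a.s.*

PROOF. Suppose that for some $Z$, $b$ and $d$, both $\{L_n(Z)\le b\}$ and $\{L_n(Z)\ge b+d\}$ have probability at least $p$. The rv $S_n-L_n(Z)$ is nonincreasing; let $m$ be a median of it. By Harris's inequality, $\{S_n\le b+m\}$ and $\{S_n\ge b+m+d\}$ each have probability at least $p/2$. Hence

$$P(|S_n-\theta_n|\ge d/2)\ge p/2.\tag{12}$$

Take first $n=2^{j-1}$ and $Z=(0,2^{-j}]^2$. Then $L_n(Z)=H_j(\xi_{n1})$. This vanishes with probability at least $\frac12$, and exceeds $x$ with probability at least $1-e^{-\pi_j(x)/2}\ge\pi_j(x)/4$. So (12) gives the second part of (11).

Next take $n=2^j$, and choose $y_k$ for which the sum in (2) is at least $D_j(u)/2$. Put

$$Z_k=\{z\in R_k:n\kappa\le y_k\vee1\},\qquad w_k=M(Z_k),\qquad X_k=L_n(Z_k).$$

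By Lemma 4, $X_k$ takes each of its extreme values $0$ and $w_k$ with probability at least $e^{-C(y_k\vee1)}$.

Divide the indices with $y_k\le1$ into at most $2u+1$ groups $Q$, each with $\sum_Qy_k\le1$. Put $w_Q=(\sum_Qw_k^2)^{1/2}$, so that $w_Q\ge\sum_Qy_k^{1/2}w_k$, and let $X_Q=\sum_Q(X_k-EX_k)$. Harris's inequality gives

$$EX_Q^2\ge\sum_Q\operatorname{Var}X_k\ge cw_Q^2.$$

By (4), all but at most four of these $X_k$ are $\mathscr G_k$-measurable. So Lemma 2 gives $EX_Q^4\le Cw_Q^4$. Hölder's inequality now yields $EX_Q^+=EX_Q^-\ge cw_Q$, and the Paley–Zygmund inequality yields $P(\pm X_Q\ge cw_Q)\ge c$ for either sign.

By Harris's inequality, the upper events for all groups and for all indices with $y_k>1$ occur together with probability at least $e^{-Cu}$. The same holds for the lower events. Applying (12) to $Z=\bigcup Z_k$ proves the first part of (11).

Finally let $E_j=\{|S_{2^j}-\theta_{2^j}|\ge\gamma\alpha_j\}$. For a symmetric function $f$ of $n$ i.i.d. rv's, Hoeffding's decomposition gives $\operatorname{Var}E(f\mid\xi_1,\dots,\xi_m)\le(m/n)\operatorname{Var}f$; cf. [3]. Therefore

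$$\operatorname{Cov}(1_{E_i},1_{E_j})\le2^{-|i-j|/2}\big(P(E_i)P(E_j)\big)^{1/2},$$

and the variance of any partial sum of the $1_{E_j}$ is at most $C$ times its mean. By Chebyshev's inequality, $\sum P(E_j)=\infty$ implies $P(E_j\text{ i.o.})=1$.

Thus if $\limsup|S_n-\theta_n|/a_n<\gamma$ with positive probability, then $\sum P_j(\gamma\alpha_j)<\infty$. By (11),

$$\sum_j\big[\exp(-CI_j(C\gamma\alpha_j))+\pi_j(C\gamma\alpha_j)\big]<\infty,$$

and Lemma 1 gives $\Lambda\le C\gamma$. ☐

## 4. Strong laws for linear combinations of order statistics

We return to the notation of Section 1.

**THEOREM 3.** *Let $F$ be any df, $\nu$ any finite nonnegative measure on $(0,1)$, and $a_n$ a doubling sequence with constant $A$. There is a $C$ depending only on $A$ such that, with probability one,*

$$\frac\Lambda C\le\limsup_{n\to\infty}\frac{|T_n-\operatorname{med}T_n|}{a_n}\le C\Lambda .\tag{13}$$

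*The left inequality holds with any constants in place of the medians. In particular, for any constants $\theta_n$:*

(i) *$T_n-\theta_n=O(a_n)$ a.s. if and only if $\Lambda<\infty$ and $T_n-\theta_n=O_P(a_n)$;*

(ii) *$T_n-\theta_n=o(a_n)$ a.s. if and only if $\Lambda=0$ and $T_n-\theta_n=o_P(a_n)$.*

PROOF. Since $\Gamma_n^{-1}(s)\le t$ exactly when $\Gamma_n(t)\ge s$,

$$T_n=g(\tfrac12+)\,\nu(0,1)-L_n+L_n^*,$$

where $L_n=M\{t\le\frac12,\ \Gamma_n(t)\ge s\}$ and $L_n^*=M\{t>\frac12,\ \Gamma_n(t)<s\}$. Replace $(s,t,\xi_i)$ by $(1-s,1-t,1-\xi_i)$. This preserves $\kappa$, and turns $L_n^*$ a.s. into a statistic of the type of Section 2, with strict inequality.

Let $\Lambda'$ and $\Lambda''$ be the constants for the two halves. The function $D_j$ lies between the maximum and the sum of the corresponding functions for the halves, and $\pi_j$ is the sum of theirs. Hence

$$\Lambda'\vee\Lambda''\le\Lambda\le2(\Lambda'\vee\Lambda'').$$

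Theorem 2 applies to $-T_n$, and to $T_n$ in the reflected variables. This gives the lower bound.

For $\gamma>\Lambda$, Theorem 1 gives constants $\theta_n$ with $\limsup|T_n-\theta_n|/a_n\le C\gamma$ a.s. This forces $\limsup|\operatorname{med}T_n-\theta_n|/a_n\le C\gamma$, and the upper bound follows. For (i) and (ii), note that the conditions in probability make $\operatorname{med}T_n-\theta_n$ of order $O(a_n)$ and $o(a_n)$ respectively. ☐

Although (13) contains an unspecified constant, it yields exact limits when applied to the tails. Let $a_n=(2\log\log n/n)^{1/2}$ and $d\nu=J\,dt$, where $J$ may now change sign. Write $\Lambda_\varepsilon$ for the constant (3) computed from $|J|\,dt$ and the restriction of $\mu$ to the complement of $[\varepsilon,1-\varepsilon]$. Put

$$\psi(x)=-\int(1\{x\le t\}-t)J(t)\,d\mu(t),\qquad\sigma^2=\iint(s\wedge t-st)J(s)J(t)\,d\mu(s)\,d\mu(t).$$

**THEOREM 4.** *Let $J$ be integrable, bounded on compact subsets of $(0,1)$, and continuous $\mu$-a.e. If $\Lambda_\varepsilon\to0$ as $\varepsilon\to0$, then the integrals above converge absolutely and*

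$$T_n-\operatorname{med}T_n=n^{-1}\sum_{i=1}^n\psi(\xi_i)+o(a_n)\quad\text{a.s.}\tag{14}$$

*Hence $(T_n-\operatorname{med}T_n)/a_n$ is a.s. relatively compact with limit set $[-\sigma,\sigma]$. Conversely, if $J\ge0$, $\sigma<\infty$ and (14) holds, then $\Lambda_\varepsilon\to0$.*

PROOF. Let a superscript $B$ indicate that $\mu$ is restricted to $B$. If $B$ has compact closure in $(0,1)$, then

$$T_n^B-\text{const}=-\int_B\int_t^{\Gamma_n(t)}J(s)\,ds\,d\mu(t)=n^{-1}\sum\psi^B(\xi_i)+o(a_n)\quad\text{a.s.}\tag{15}$$

This is the differentiation argument of [1]. It follows from dominated convergence and Chung's bound $\sup_t|\Gamma_n(t)-t|=O(a_n)$ a.s. [2].

Apply (15), with $|J|$ in place of $J$, to sets $B$ disjoint from $B_\varepsilon=[\varepsilon,1-\varepsilon]$. The constant $\Lambda$ is monotone in $M$. So the Hartman–Wintner theorem [8] and (13) bound the corresponding standard deviation by $C\Lambda_\varepsilon$. Monotone convergence shows that the integral for $\sigma^2$ converges absolutely. So does that for $\psi$, because $s\wedge t-st\ge s(1-s)t(1-t)$. It also shows that $\|\psi-\psi^{B_\varepsilon}\|_2\le C\Lambda_\varepsilon$.

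Now use (15) on $B_\varepsilon$, and (13) for $J^+$ and $J^-$ on its complement. For suitable constants $\theta_n$,

$$\limsup\Big|T_n-\theta_n-n^{-1}\sum\psi(\xi_i)\Big|\Big/a_n\le C\Lambda_\varepsilon\quad\text{a.s.}$$

The average is $o_P(a_n)$, so $\theta_n$ may be replaced by $\operatorname{med}T_n$ at the cost of doubling $C$. Letting $\varepsilon\to0$ proves (14). The limit set is given by Strassen's theorem [19].

For the converse, subtract (15) for $B_\varepsilon$ from (14) and use the lower bound in (13). This gives $\Lambda_\varepsilon\le C\|\psi-\psi^{B_\varepsilon}\|_2\to0$. ☐

For the strong law of large numbers the criterion takes a simple form.

**THEOREM 5.** *Let $\nu\ge0$, $X=g(\xi_1)\ge0$ and $\theta=\int g\,d\nu<\infty$. Then $T_n\to\theta$ a.s. if and only if*

$$\Delta_j\equiv M\{\rho>2^{-j},\ \kappa\le2^{-j}\}\to0\quad\text{and}\quad\sum_nP\big(\nu[1-\tfrac1n,1)\,X>\varepsilon\big)<\infty\ \text{ for all }\varepsilon>0.$$

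PROOF. Here $g$ is bounded near 0, and $\nu[1-\tau,1)g(1-\tau)\to0$ as $\tau\to0$. So the second condition is equivalent to $\sum\pi_j(\varepsilon)<\infty$ for all $\varepsilon>0$. We also have

$$T_n-\theta=\int\big(1\{\Gamma_n(t)<s\}-1\{t<s\}\big)\,dM.\tag{16}$$

Assume both conditions, and treat each half of the square in the coordinates of Section 2. By (5),

$$D_j(2^r)\le\Delta_{j-r}+H_{j-r}(2^{-j}e^{-1-2^r}).$$

Suppose $j$ is large and $I_j(2\varepsilon)<j$. Let $r\ge0$ be least with $2^r>I_j(2\varepsilon)$. The last display then forces $\pi_{j-r}(\varepsilon)\ge2^{-r}e^{-1-2^r}$. Hence

$$e^{-4I_j(2\varepsilon)}\le e^32^re^{-2^r}\pi_{j-r}(\varepsilon).$$

The right side is summable over $j$ and $r$. By Lemma 1, $\Lambda=0$ for $a_n=1$.

By (16) and Theorem 3(ii), it remains to show that the measure of the set of points crossed at time $n$ tends to 0 in probability. Let $2^j\le n<2^{j+1}$, and fix a large $q$. There are three kinds of points.

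- In $(0,2^{q-j}]^2$, the points with $s\le t$ have measure tending to 0, since $\theta<\infty$ and $\Delta_j\to0$ makes the diagonal null. The crossed points with $s>t$ have measure at most $H_{j-q}(\xi_{n1})=o_P(1)$.
- The probability that some $z\in R_k$ with $k<j-q$ and $\kappa>2^{-k-1}$ is crossed is at most $C\exp(-c2^q)$, by Lemma 3.
- The remaining crossed points have expected measure at most $\sum_{r<j}\Delta_{j-r}\exp(1-2^{r-1})\to0$, by (6).

Letting $q\to\infty$ proves sufficiency.

Conversely, let $T_n\to\theta$ a.s. Then $\Lambda=0$, which gives the second condition. It also gives $D_j(1)\to0$, so the diagonal is null. Outside $B=\{t>\frac12,\ s<t\}$ the measure $M$ is finite, and that part contributes $o(1)$ both to $\Delta_j$ and, a.s., to (16).

On $B$ the integrand of (16) is nonnegative. Let $n=2^j$ and $Z=B\cap\{\rho>2^{-j},\kappa\le2^{-j}\}$. It follows that $M\{z\in Z:\Gamma_n(t)<s\}\to0$ a.s. This rv is at most $M(Z)$, and by Lemma 4 its mean is at least $cM(Z)$. Hence $M(Z)\to0$, and so $\Delta_j\to0$. ☐

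## 5. The central limit theorem and the law of the iterated logarithm

For the sample mean, asymptotic normality at rate $n^{1/2}$ implies the law of the iterated logarithm. Under the hypotheses of [18] and [20] the two also hold together. Suppose now that the power bound on the scores is imposed only in integrated form: for some $b\ge0$ and $\delta>0$, as $t\to0$,

$$|g(t)|+|g(1-t)|=O(t^{-b}),\qquad\nu(0,t]+\nu[1-t,1)=O(t^{1/2+b+\delta}).\tag{17}$$

Then a third logarithm appears. Put

$$a_n^*=\big(n^{-1}\log\log n\cdot\log\log\log n\big)^{1/2}.$$

**THEOREM 6.** (a) *If $\nu\ge0$, (17) holds and $n^{1/2}(T_n-\theta_n)=O_P(1)$, then $T_n-\theta_n=O(a_n^*)$ a.s.*

(b) *Let $a_n=o(a_n^*)$ be doubling. There are a df $F$ with bounded support and a score function $J\ge0$, infinitely differentiable on $(0,1)$, such that (17) holds, $\sigma^2=\frac14$ and*

$$n^{1/2}\Big(T_n-\int g\,d\nu\Big)\to_dN(0,\sigma^2),$$

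*but $\limsup|T_n-\theta_n|/a_n=\infty$ a.s. for every sequence of constants $\theta_n$.*

PROOF. (a) Consider either half of the square. By (11) with $u=1$, there is a finite $B$ such that for all large $j$

$$\sum_{k<j}\varphi_k(2^{-j})^2\le D_j(1)^2\le B^22^{-j}.$$

Let $u=2\log j$ and $q=\lceil\log_2u\rceil$, and suppose $\sum y_k\le u$. Among the indices $k<j-q$, those with $y_k\le1$ contribute at most $B(u2^{-j})^{1/2}$ to (2). If $N_r$ of them have $2^{r-1}<y_k\le2^r$, these contribute at most $B(N_r2^{r-j})^{1/2}$. Since $\sum_{r\le q}N_r2^r\le2u$, Cauchy–Schwarz bounds the total by $3B(uq2^{-j})^{1/2}$.

By (5) and (17), the indices $k\ge j-q$ contribute $o(2^{-j/2})$. Thus $D_j(2\log j)=O(a^*_{2^j})$. Also (17) gives $H_j(2^{-j}j^{-2})=o(2^{-j/2})$, so $\pi_j(2^{-j/2})\le j^{-2}$ for large $j$. Hence $\Lambda<\infty$, and Theorem 3(i) applies.

(b) For $i\ge i_0$, with $i_0$ large, put

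$$n_i=2^{i^4},\quad u_i=\log i,\quad q_i=\lfloor\tfrac12\log_2u_i\rfloor,\quad N_{ir}=\lfloor u_i/(q_i2^r)\rfloor\ge1\quad(1\le r\le q_i).$$

Since $a^*_{n_i}\asymp(u_iq_i/n_i)^{1/2}$, we can choose $\delta_i\to0$ with $\delta_i(u_iq_i/n_i)^{1/2}/a_{n_i}\to\infty$.

To each pair $(i,r)$ assign $N_{ir}$ integers $k\in(i^2,i^2+i]$, using no integer twice. For such $k$ set

$$t_k=3\cdot2^{-k-2},\qquad d_k=\tfrac12(2^rt_k/n_i)^{1/2},\qquad w_k=\delta_i\big(2^r/(n_iN_{ir})\big)^{1/2}.$$

Then $d_k\le t_k/8$. Let $\nu_k$ have mass $2^kw_k$ and a smooth density, symmetric about $t_k$ and supported in $d_k/2\le|s-t_k|\le d_k$. In addition let $t_0=\frac12$, and let $\nu_0$ have a smooth density supported in $[\frac7{16},\frac9{16}]$ and equal to 1 at $\frac12$.

Take $\nu=\sum\nu_k$, and let $\mu$ put mass $2^{-k}$ at each $t_k$. Then $g$ is bounded and $\nu(0,t]=O(t^p)$ for every $p$. Also $J(t_k)=0$ for $k>0$, so $\sigma^2=\frac14$.

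If $k$ is assigned to $(i,r)$, then $\varphi_k(2^r/n_i)\ge w_k$. Taking $y_k=2^r$ in (2) gives

$$D_{i^4}(u_i)\ge\delta_i\sum_{r=1}^{q_i}(2^rN_{ir}/n_i)^{1/2}\ge\delta_i\big(u_iq_i/(2n_i)\big)^{1/2}.$$

So for every $c$ we have $I_{i^4}(ca_{n_i})\le\log i$ for large $i$. Thus $\Lambda=\infty$, and Theorem 3 gives the last assertion.

For asymptotic normality, split (16) according to the pairs $(\nu_k,t_l)$. If $k\ne l$, then $|s-t_l|\ge c(s\vee t_l)$ on the support of $\nu_k$. By Chebyshev's inequality, these pairs together contribute $O(n^{-1}\int s^{-1}d\nu)=O(n^{-1})$ in $L^1$. The pair $k=l=0$ gives the normal limit by the delta method.

For $k=l>0$ the contribution $X_k$ is an odd monotone function of $\Gamma_n(t_k)-t_k$. It is bounded by $w_k$, and vanishes when $|\Gamma_n(t_k)-t_k|\le d_k/2$. Put $x_{ir}=n2^r/n_i$. By (6) and Lemma 2,

$$n\operatorname{Var}\Big(\sum X_k\Big)\le C\sum_{i,r}\delta_i^2x_{ir}e^{-cx_{ir}}.$$

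This tends to 0, because the numbers $n_i2^{-r}$ are distinct powers of 2 and $\delta_i\to0$.

Finally, $n^{1/2}EX_k\to0$ for each $k$. Oddness and the Berry–Esseen theorem give $n^{1/2}|EX_k|\le Cw_kt_k^{-1/2}$, which is summable in $k$. Hence $\sum X_k=o_P(n^{-1/2})$. ☐

## 6. Examples

Here constants may depend on the example.

EXAMPLE 1 (No margin in the exponents). Let $J$ be continuous $\mu$-a.e., with $|J(t)|\le B(t)=t^{-b_1}(1-t)^{-b_2}$ and $0\le b_1,b_2<1$. Suppose that

$$\iint(s\wedge t-st)B(s)B(t)\,d\mu(s)\,d\mu(t)<\infty.\tag{18}$$

Then (14) holds. For $J=B=1$, condition (18) is exactly $EX^2<\infty$, the case missed in Example 1a of [20].

PROOF. Consider the left half, and let $G(t)=\int_{[t,1/2]}B\,d\mu$. By (18), $G$ is square integrable, and $H_j\le C2^{-j}G$. Hence $\sum\pi_j(c2^{-j/2})<\infty$ for every $c>0$.

Put $\lambda_0=0$ and $\lambda_k=2^{k(b_1-1/2)}\mu(2^{-k-1},2^{-k}]$ for $k\ge1$. By (18), $\lambda\in\ell^2$. So $\tilde\lambda_j=\sum_i2^{-|i-j|}\lambda_i$ also defines a sequence in $\ell^2$. If $y\le2^{j-k-5}$, then (4) gives

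$$\varphi_k(2^{-j}y)\le C(2^{-j}y)^{1/2}(\lambda_k+\lambda_{k+1}).$$

The other terms of (2) have $2^{j-k}<32u$, and we bound them by (5). For large $j$ and $1\le u\le2\log j$, the result is

$$D_j(u)\le2^{-j/2}\big(C\|\lambda\|_2u^{1/2}+e^{Cu}\tilde\lambda_j\big).$$

Take $u=u_j=2\log j\wedge C^{-1}\log(1/\tilde\lambda_j)$. Then $\sum e^{-Ku_j}<\infty$ for $K\ge2C$, so Lemma 1 gives $\Lambda\le C\|\lambda\|_2$. Applying this bound to the restrictions of $\mu$ shows that $\Lambda_\varepsilon\to0$. ☐

EXAMPLE 2 (Trimmed statistics without smoothness). Let $\nu\ge0$ have compact support in $(0,1)$. Suppose that $M\{|s-t|\le h\}\asymp h^\gamma$ as $h\to0$, for some $\gamma>0$. Only finitely many $R_k$ carry mass, and $\pi_j=0$ for large $j$. Also $D_j(u)\asymp(u2^{-j})^{\gamma/2}$ for large $j$ and $1\le u\le j$. By Theorem 3,

$$0<\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{\gamma/2}|T_n-\operatorname{med}T_n|<\infty\quad\text{a.s.}$$

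A bounded score function with a jump at the only atom of a one-point measure $\mu$, as in Example 3(a) of [20], gives $\gamma=1$. If $\nu$ and $\mu$ both equal the Cantor measure on $[\frac13,\frac23]$, then $\gamma=\log2/\log3$.
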